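\documentclass[11pt]{article}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
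\newcommand{\by}{\mathbf{y}}

\title{The exponential growth rate of primitive Markov moves\\ for Forman--Ricci curvature of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphs of maximum degree $\Delta$ with given vertex degrees and Forman--Ricci curvatures can be sampled using the primitive moves of an integer matrix $B_\Delta$. Coons and Zucal (2026) proved that the largest degree of such a move is at least quadratic in $\Delta$, and suggested that it may be exponential. We prove that for every $\Delta\geq 4$ it lies between $2^{\Delta-3}/\Delta$ and $\Delta^2\,2^{\Delta-3}$, so that the exponential growth rate is exactly $2$. We also show, with a smaller exponent, that large moves are needed in fibers that come from simple graphs. For every $\Delta\geq 37$, there are degree and curvature frequencies that are realized by exactly two joint degree matrices, and these differ by a move of degree greater than $2^{4\Delta/25-2}$.
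\end{abstract}

\section{Introduction}

A common way to judge whether a feature of a network is significant is to compare the network with random graphs that share some of its statistics. Geometry is a rich source of such statistics. Several discrete versions of Ricci curvature, including those of Ollivier \cite{Ollivier} and Forman \cite{Forman}, attach a number to each edge of a graph. We are concerned with Forman's version, which on a graph is determined by the sum of the degrees of the two ends of the edge.

Roost, Devriendt, Zucal and Jost \cite{RDZJ} asked how to explore the set of all graphs with given degrees and Forman--Ricci curvatures. Both statistics are linear functions of the joint degree matrix, and graphs with the same joint degree matrix are connected by swaps of two edges \cite{SP,CDEM}. What remains is to move between joint degree matrices, and this can be done with the Markov bases of Diaconis and Sturmfels \cite{DS}. For maximum degree $\Delta$, the relevant Markov basis is that of the Lawrence lifting of a matrix $B_\Delta$. Its indispensable elements correspond to the primitive moves of $B_\Delta$. We write $g(\Delta)$ for the largest degree of a primitive move.

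Large moves are known to be unavoidable in other models. Examples include three-way contingency tables \cite{DO,BO} and simple graphs with fixed degree-color sequences \cite{ADP}. For Forman--Ricci curvature, the best bound we know of is due to Coons and Zucal \cite[Theorem~3.5]{CZ}, who proved that
\[
g(\Delta)\geq 2\big(\lfloor \Delta/2\rfloor-1\big)^2+1\qquad\text{for }\Delta\geq4.
\]
They reported computational evidence for exponential growth, and proposed the problems of proving it and of finding a formula for $g(\Delta)$.

We solve the first of these problems, and the second up to a factor of $\Delta^3$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that
\begin{equation}\label{eq:main}
\frac{2^{\Delta-3}}{\Delta}\;<\;g(\Delta)\;<\;\Delta^2\,2^{\Delta-3}\qquad\text{for all }\Delta\geq 4.
\end{equation}
Along the way, we determine the largest entry of a circuit of $B_\Delta$ up to a factor of $8$.

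The moves in our lower bound have the same general shape as those of \cite{CZ}: they trade pairs of degrees $(i,i)$ for pairs $(i-d,i+d)$, and are closed up by a single further trade. In \cite{CZ} the step $d$ is at most $2$. We take $d$ almost as large as possible, as in the bold play of Dubins and Savage \cite{DuSa}, and arrange the trades along a Hamiltonian cycle of a generalized de Bruijn digraph. Obtaining such cycles from Euler circuits is classical \cite{dB,DHHZ}. The upper bound combines the standard decomposition of a move into circuits \cite{Sturmfels} with a special case of a determinant inequality of Schinzel \cite{Schinzel}. Similar determinant estimates appear in the study of Freiman isomorphisms \cite{KL,Lev}.

A Markov basis of the Lawrence lifting must handle arbitrary upper bounds on the entries of a joint degree matrix, whereas for graphs these bounds are dictated by the degrees. A lower bound on $g(\Delta)$ therefore does not by itself show that any graph requires a large move. We prove this with a second construction, at the cost of a smaller exponent. For each $\Delta\geq37$, we find two simple graphs of maximum degree $\Delta$ with the same degree and curvature frequencies such that, to pass from one to the other while preserving these data, more than $2^{4\Delta/25-2}$ edges must be replaced in a single step. Fewer than $\Delta^3$ edges survive that step.

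\subsection*{Organization}

Section~\ref{sec:def} fixes notation and collects the results that we quote. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds in \eqref{eq:main}. Section~\ref{sec:graphs} constructs the fibers of simple graphs that require exponentially large moves.

\section{Definitions and notation}\label{sec:def}

We follow the setting of \cite{RDZJ,CZ}. Apart from two auxiliary graphs used in proofs, all graphs are finite and simple and have no isolated vertices.

\subsection{Curvature and joint degree matrices}

The \emph{Forman--Ricci curvature} of an edge $uv$ is $4-\deg(u)-\deg(v)$. The \emph{degree frequencies} of a graph count its vertices of each degree, and the \emph{curvature frequencies} count its edges of each curvature.

We call the numbers $1,\dots,\Delta$ \emph{indices}. A \emph{cell} is an unordered pair $ab$ of indices, possibly equal, and its \emph{sum} is $a+b$. Let $\be_{a,b}=\be_{b,a}$ be the standard basis vector of $\RR^{\binom{\Delta+1}{2}}$ belonging to this cell, and let $\ff_1,\dots,\ff_\Delta$ be the standard basis of $\RR^\Delta$.

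\begin{definition}
The \emph{joint degree matrix} (JDM) of a graph of maximum degree $\Delta$ is the vector $J\in\ZZ^{\binom{\Delta+1}{2}}$ in which $J_{ab}$ counts the edges joining a vertex of degree $a$ to a vertex of degree $b$.
\end{definition}

Define a linear map $\partial$ by $\partial\be_{a,b}=\ff_a+\ff_b$, and let $\sigma_\kappa(\bx)$ be the total of the entries of $\bx$ on the cells of sum $\kappa$. The matrix $B_\Delta$ is given by
\[
B_\Delta\bx=\big(\partial\bx,\ \sigma_2(\bx),\dots,\sigma_{2\Delta}(\bx)\big).
\]
A graph with JDM $J$ has $(\partial J)_a/a$ vertices of degree $a$ and $\sigma_\kappa(J)$ edges of curvature $4-\kappa$. Thus $B_\Delta J$ records exactly the degree and curvature frequencies.

\begin{theorem}[\cite{SP}; see also \cite{CDEM}]\label{thm:SP}
Let $J$ be a nonnegative integer vector indexed by the cells, and put $n_a=(\partial J)_a/a$. Then $J$ is the JDM of a simple graph if and only if each $n_a$ is an integer, $J_{ab}\leq n_an_b$ for all $a\neq b$, and $J_{aa}\leq\binom{n_a}{2}$ for all $a$.
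\end{theorem}

\subsection{Markov bases, primitive moves and circuits}

A \emph{move} for an integer matrix $A$ is a nonzero integer vector in its kernel. We write $\bu=\bu^+-\bu^-$, where $\bu^+$ and $\bu^-$ are nonnegative with disjoint supports. For all matrices considered here, the two parts of a move have the same coordinate sum, called its \emph{degree} $\deg\bu$.

A \emph{fiber} of $A$ is the set of nonnegative integer vectors with a given image under $A$. A \emph{Markov basis} is a finite set of moves such that any two points of any fiber can be joined, within the fiber, by adding and subtracting these moves. A move is \emph{indispensable} if, up to sign, it belongs to every Markov basis.

\begin{definition}
Write $\bv\sqsubseteq\bu$ if $\bv^+\leq\bu^+$ and $\bv^-\leq\bu^-$. A move $\bu$ is \emph{primitive} if no other move $\bv$ satisfies $\bv\sqsubseteq\bu$. It is a \emph{circuit} if its entries have greatest common divisor $1$ and every real kernel vector supported in $\supp(\bu)$ is a multiple of $\bu$.
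\end{definition}

Every circuit is primitive. To enforce upper bounds such as those of Theorem~\ref{thm:SP}, one adds slack variables and works with the \emph{Lawrence lifting}
\[
\Lambda(A)=\begin{pmatrix}A&0\\ I&I\end{pmatrix}.
\]

\begin{theorem}[{\cite[Theorem~7.1 and Lemma~4.10]{Sturmfels}}]\label{thm:St}
Let $A$ be an integer matrix.
\begin{itemize}
\item[(i)] Up to signs, $\Lambda(A)$ has a unique minimal Markov basis. It consists of the vectors $(\bu,-\bu)$, where $\bu$ is a primitive move for $A$.
\item[(ii)] Every move $\bu$ is a nonnegative linear combination of at most $\dim\ker A$ circuits $\bc$, each satisfying $\supp(\bc^+)\subseteq\supp(\bu^+)$ and $\supp(\bc^-)\subseteq\supp(\bu^-)$.
\end{itemize}
\end{theorem}

The kernel of $B_\Delta$ has dimension $\binom{\Delta-2}{2}$ for $\Delta\geq4$; see \cite[Proposition~4.12]{RDZJ} and \cite[Section~4]{CZ}.

\subsection{Balanced vectors}

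We call $\by\in\RR^\Delta$ \emph{balanced} if $\sum_a y_a=0$ and $\sum_a a\,y_a=0$. Neither this notion nor the kernel of $B_\Delta$ changes if all indices are relabeled by adding a constant.

\begin{lemma}\label{lem:balanced}
If $\sigma_\kappa(\bx)=0$ for all $\kappa$, then $\partial\bx$ is balanced. A balanced vector with at most two nonzero coordinates is zero.
\end{lemma}

\begin{proof}
We have $\sum_a(\partial\bx)_a=2\sum_\kappa\sigma_\kappa(\bx)$ and $\sum_a a(\partial\bx)_a=\sum_\kappa\kappa\,\sigma_\kappa(\bx)$, which gives the first claim. For the second, the equations $y_a+y_b=0$ and $ay_a+by_b=0$ force $y_a=y_b=0$ when $a\neq b$.
\end{proof}

\section{Exponential degree growth of Markov moves}\label{sec:lower}

In this section we construct a circuit of $B_\Delta$ in which all but $O(\log\Delta)$ of the indices take part in a single chain of doublings. Let $\Delta\geq4$ be even, and put
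\[
n=\Delta-2,\qquad k=\lceil\log_2 n\rceil .
\]
We subtract $2$ from every index, so that the indices are now $-1,0,\dots,n$. The construction rests on the following ordering of the indices other than $-1$ and $n$.

\begin{lemma}\label{lem:order}
There is an ordering $z_0,\dots,z_{n-1}$ of $\{0,\dots,n-1\}$ such that, with $z_n=z_0$ and $s_t=2z_t-z_{t+1}$,
\begin{itemize}
\item[(i)] $z_0=0$ and $z_k=n-1$;
\item[(ii)] $s_t\in\{-1,0,n-1,n\}$ for $0\leq t\leq n-1$;
\item[(iii)] $s_t\in\{-1,0\}$ for $t<k$, and $s_k=n$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $n=2h$. Let $H$ be the directed multigraph on $\{0,\dots,h-1\}$ that has, for each $z\in\{0,\dots,n-1\}$, an arc labeled $z$ from $\lfloor z/2\rfloor$ to $z\bmod h$. Every vertex has indegree and outdegree $2$.

Put $z_t=\lfloor(n-1)/2^{k-t}\rfloor$ for $0\leq t\leq k$. Since $2^{k-1}\leq n-1<2^k$, we have
\[
0=z_0<z_1<\dots<z_k=n-1\qquad\text{and}\qquad z_t=\lfloor z_{t+1}/2\rfloor\leq h-1\ \text{ for }t<k.
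\]
So the arcs labeled $z_0,\dots,z_k$ form a trail from vertex $0$ to vertex $h-1$. This choice gives (i) and the first part of (iii).

We claim that the trail extends to an Euler circuit of $H$. If $h=1$, it is one already. Otherwise, delete its arcs. The arcs labeled $h+j$ with $0\leq j\leq h-2$ all remain. The arc $h+j$ joins $j$ to the larger vertex $\lfloor(h+j)/2\rfloor$, so the remaining digraph is weakly connected. In it, outdegree minus indegree is $1$ at $h-1$, is $-1$ at $0$, and is $0$ elsewhere. Hence it has an Euler trail from $h-1$ to $0$, which proves the claim.

Let $z_0,\dots,z_{n-1}$ be the labels along this circuit. For each $t$ we have $\lfloor z_{t+1}/2\rfloor\in\{z_t,z_t-h\}$, which gives (ii). Finally, the arc $z_{k+1}$ starts at $h-1$ and differs from $z_k=n-1$. So $z_{k+1}=n-2$ and $s_k=n$.
\end{proof}

Fix such an ordering, and define
\[
\bd_t=\be_{z_t,z_t}-\be_{s_t,z_{t+1}}\quad(0\leq t\leq n-1),\qquad \bd_*=\be_{-1,n}-\be_{0,n-1}.
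\]
The two cells of $\bd_t$ are distinct and have the even sum $2z_t$. The two cells of $\bd_*$ have the odd sum $n-1$. In particular, these $2n+2$ cells are all distinct.

For $s\in\{-1,0,n-1,n\}$, let $w_s$ be the sum of $2^{n-1-t}$ over all $t$ with $k\leq t\leq n-1$ and $s_t=s$. Then
\begin{equation}\label{eq:wsum}
w_{-1}+w_0+w_{n-1}+w_n=2^{n-k}-1.
\end{equation}
Put $\gamma=1+w_{-1}+w_0$, and define
\begin{equation}\label{eq:u}
\bu_\Delta=\sum_{t=0}^{k-1}2^{k-1-t}\gamma\,\bd_t+\sum_{t=k}^{n-1}2^{n-1-t}\,\bd_t+w_n\bd_*.
\end{equation}

\begin{example}
Let $\Delta=10$, so that $n=8$ and $k=3$. We may take
\[
(z_t)=(0,1,3,7,6,5,2,4),\qquad (s_t)=(-1,-1,-1,8,7,8,0,8).
\]
Then $\gamma=3$ and $w_8=21$. In the original indices $1,\dots,10$,
\begin{align*}
\bu_{10}^+&=12\be_{2,2}+6\be_{3,3}+3\be_{5,5}+16\be_{9,9}+8\be_{8,8}+4\be_{7,7}+2\be_{4,4}+\be_{6,6}+21\be_{1,10},\\
\bu_{10}^-&=12\be_{1,3}+6\be_{1,5}+3\be_{1,9}+16\be_{8,10}+8\be_{7,9}+4\be_{4,10}+2\be_{2,6}+\be_{2,10}+21\be_{2,9}.
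\end{align*}
The degree is $73$, while the corresponding move in \cite{CZ} has degree $33$.
\end{example}

To see that $\bu_\Delta$ is a primitive move, we determine all kernel vectors on its support.

\begin{lemma}\label{lem:equations}
A real vector $\bx=\sum_{t=0}^{n-1}x_t\bd_t+x_*\bd_*$ lies in the kernel of $B_\Delta$ if and only if
\begin{align}
x_{t-1}&=2x_t\qquad\text{for }1\leq t\leq n-1,\ t\neq k,\label{eq:a}\\
x_*&=\sum_{t\geq k,\ s_t=n}x_t,\label{eq:b}\\
x_{k-1}&=2x_k-x_*-\sum_{t\geq k,\ s_t=n-1}x_t.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
All $\sigma_\kappa(\bx)$ vanish. So by Lemma~\ref{lem:balanced}, $\bx$ is in the kernel if and only if
\[
\partial\bx=\sum_{t=0}^{n-1}x_t\big(2\ff_{z_t}-\ff_{z_{t+1}}-\ff_{s_t}\big)+x_*\big(\ff_{-1}+\ff_n-\ff_0-\ff_{n-1}\big)
\]
vanishes at every index other than $-1$ and $0$. The indices $1,\dots,n-2$ are the $z_t$ with $1\leq t\leq n-1$ and $t\neq k$. None of them occurs among $s_0,\dots,s_{n-1}$ or in $\bd_*$, so the coordinate at such a $z_t$ is $2x_t-x_{t-1}$. This gives \eqref{eq:a}. The coordinates at $n$ and at $n-1=z_k$ give \eqref{eq:b} and \eqref{eq:c}. Only terms with $t\geq k$ occur in the two sums, by Lemma~\ref{lem:order}(iii).
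\end{proof}

\begin{theorem}\label{thm:circuit}
For even $\Delta\geq4$, the vector $\bu_\Delta$ is a circuit of $B_\Delta$. In particular, it is a primitive move.
\end{theorem}

\begin{proof}
The coefficients in \eqref{eq:u} satisfy \eqref{eq:a} and \eqref{eq:b} by definition. Equation \eqref{eq:c} reads $\gamma=2^{n-k}-w_n-w_{n-1}$, which is \eqref{eq:wsum}. So $\bu_\Delta$ is a move.

Let $\bx$ be a real kernel vector supported in $\supp(\bu_\Delta)$. Since all $\sigma_\kappa(\bx)$ vanish, $\bx$ has the form considered in Lemma~\ref{lem:equations}. The value of $x_{n-1}$ determines $x_k,\dots,x_{n-1}$ by \eqref{eq:a}, then $x_*$ by \eqref{eq:b}, then $x_{k-1}$ by \eqref{eq:c}, and finally the remaining coefficients by \eqref{eq:a}. Hence $\bx=x_{n-1}\bu_\Delta$. The coefficient of $\bd_{n-1}$ in $\bu_\Delta$ is $1$, so $\bu_\Delta$ is a circuit.
\end{proof}

It remains to estimate the degree.

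\begin{theorem}\label{thm:lower}
Let $\Delta\geq4$ be any integer and let $n=2\lfloor\Delta/2\rfloor-2$. Then $B_\Delta$ has a circuit of degree greater than $2^n/n$ with an entry greater than $2^{n-2}/n$. In particular,
\[
g(\Delta)>\frac{2^{\Delta-3}}{\Delta}.
\]
\end{theorem}

\begin{proof}
A circuit of $B_{\Delta-1}$, extended by zeros, is a circuit of $B_\Delta$. So it suffices to prove the first assertion for even $\Delta$. The second then follows from $\Delta-3\leq n<\Delta$.

Since $2^k<2n$, we have $2^{n-k}>2^{n-1}/n$. In particular, the coefficient $2^{n-1-k}$ of $\bd_k$ in $\bu_\Delta$ exceeds $2^{n-2}/n$. Adding up the coefficients in \eqref{eq:u} gives
\begin{equation}\label{eq:deg}
\deg\bu_\Delta=2^{n-k}+2^k\gamma+(w_n-\gamma-1).
\end{equation}
For $n=2$ we have $k=\gamma=w_n=1$, so the degree is $3>2^n/n$. Suppose that $n\geq4$. The vector
\[
\partial\sum_{t=k}^{n-1}2^{n-1-t}\bd_t=2^{n-k}\ff_{n-1}-\ff_0-\sum_s w_s\ff_s
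\]
is balanced. Multiplying its coordinate at $a$ by $n-1-a$ and summing over $a$, we find that $w_n=(n-1)\gamma+w_{-1}$. Hence
\[
(n-1)\gamma\leq w_n<n\gamma .
\]
By the first inequality, the last term of \eqref{eq:deg} is nonnegative. Since $s_k=n$, we have $w_n\geq2^{n-1-k}$, and the second inequality gives $2^k\gamma>2^{n-1}/n$. So each of the first two terms of \eqref{eq:deg} exceeds $2^{n-1}/n$.
\end{proof}

\section{An upper bound with the same growth rate}\label{sec:upper}

We now show that the base $2$ cannot be increased. We first bound certain determinants, then circuits, and then all primitive moves.

Let $\Delta\geq4$ and $r=\Delta-2$, and return to the indices $1,\dots,\Delta$. Let $\pi\colon\RR^\Delta\to\RR^r$ delete the coordinates $1$ and $\Delta$. By Lemma~\ref{lem:balanced}, $\pi$ is injective on balanced vectors. We call a vector \emph{elementary} if it has the form $\ff_a+\ff_b-\ff_c-\ff_d$ with $a+b=c+d$, where the indices need not be distinct. Elementary vectors are balanced. The size bound in the next lemma is a case of Schinzel's inequality \cite{Schinzel}, and we include its short proof.

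\begin{lemma}\label{lem:det}
If $\bw_1,\dots,\bw_r$ are elementary, then $\det(\pi\bw_1,\dots,\pi\bw_r)$ is a multiple of $\Delta-1$ of absolute value at most $2^r$.
\end{lemma}

\begin{proof}
A balanced vector $\by$ satisfies $\sum_a(a-1)y_a=0$. So each $\pi\bw_i$ lies in the subgroup of $\ZZ^r$ defined by
\[
\sum_{a=2}^{\Delta-1}(a-1)y_a\equiv0\pmod{\Delta-1}.
\]
This subgroup has index $\Delta-1$, since $y_2$ has coefficient $1$. Hence $\Delta-1$ divides the determinant.

Now write each column as $\pi(\ff_a-\ff_c)+\pi(\ff_b-\ff_d)$ and expand by multilinearity. We obtain $2^r$ matrices in which every column has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Such matrices are totally unimodular, so each has determinant $0$ or $\pm1$.
\end{proof}

\begin{proposition}\label{prop:circuits}
Every circuit of $B_\Delta$ has degree at most $2^{\Delta-2}$, and its entries have absolute value at most $2^{\Delta-2}/(\Delta-1)$.
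\end{proposition}

\begin{proof}
Let $\bc$ be a circuit. Since all $\sigma_\kappa(\bc)$ vanish, each sum that occurs in $\supp(\bc)$ occurs at least twice. For each such sum, choose one cell of $\supp(\bc)$ with that sum and call it a base cell. Let $Q$ be the set of the other cells of $\supp(\bc)$. For $\tau\in Q$, let $\bar\tau$ be the base cell with the same sum, and let $\bw_\tau=\partial(\be_\tau-\be_{\bar\tau})$. This vector is elementary.

The kernel vectors supported in $\supp(\bc)$ are exactly the vectors $\sum_{\tau\in Q}x_\tau(\be_\tau-\be_{\bar\tau})$ with $\sum_{\tau\in Q} x_\tau\pi\bw_\tau=0$. So the space of linear relations among the $\pi\bw_\tau$ is spanned by $(c_\tau)_{\tau\in Q}$. In particular, $|Q|\leq r+1$. The numbers $c_\tau$ with $\tau\in Q$ have greatest common divisor $1$, because the other entries of $\bc$ are integer combinations of them.

The $r$ elementary vectors $\ff_{a-1}+\ff_{a+1}-2\ff_a$ with $2\leq a\leq\Delta-1$ are linearly independent, so their images under $\pi$ span $\RR^r$. By adjoining $r+1-|Q|$ of these images to the $\pi\bw_\tau$, we obtain the columns of an $r\times(r+1)$ matrix of rank $r$. Its integer kernel is generated by $(c_\tau)_{\tau\in Q}$, extended by zeros. By Cramer's rule and Lemma~\ref{lem:det}, its signed maximal minors, divided by $\Delta-1$, form a nonzero integer kernel vector with entries of absolute value at most $2^r/(\Delta-1)$. Therefore
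\[
|c_\tau|\leq\frac{2^r}{\Delta-1}\qquad\text{for all }\tau\in Q.
\]
Any given cell of $\supp(\bc)$ lies in $Q$ for some choice of base cells, so this bound holds for all entries.

Finally, $\sigma_\kappa(\bc^+)=\sigma_\kappa(\bc^-)$ for each $\kappa$, and the base cell of sum $\kappa$ contributes to only one side. Summing the other side over $\kappa$ gives $\deg\bc\leq\sum_{\tau\in Q}|c_\tau|$. This is at most $2^r$, since $|Q|\leq\Delta-1$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\Delta\geq4$,
\[
g(\Delta)\leq\binom{\Delta-2}{2}2^{\Delta-2}<\Delta^2\,2^{\Delta-3}.
\]
\end{theorem}

\begin{proof}
Let $\bu$ be primitive, and write $\bu=\sum_i\lambda_i\bc_i$ as in Theorem~\ref{thm:St}(ii), with at most $\binom{\Delta-2}{2}$ terms. There is no cancellation in this sum. If some $\lambda_i>1$, then $\bc_i\sqsubseteq\bu$ and $\bc_i\neq\bu$, contrary to primitivity. So all $\lambda_i\leq1$, and Proposition~\ref{prop:circuits} gives the stated bound on $\deg\bu=\sum_i\lambda_i\deg\bc_i$.
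\end{proof}

\begin{corollary}
Let $\Delta\geq4$.
\begin{itemize}
\item[(i)] The largest degree of a move in the minimal Markov basis of $\Lambda(B_\Delta)$ lies between $2^{\Delta-2}/\Delta$ and $\Delta^2\,2^{\Delta-2}$.
\item[(ii)] The largest entry of a circuit of $B_\Delta$ lies between $2^{\Delta-5}/(\Delta-1)$ and $2^{\Delta-2}/(\Delta-1)$.
\end{itemize}
\end{corollary}

\begin{proof}
The vector $(\bu,-\bu)$ has degree $2\deg\bu$, so (i) follows from Theorems~\ref{thm:St}(i), \ref{thm:lower} and~\ref{thm:upper}. Part (ii) follows from Proposition~\ref{prop:circuits} and Theorem~\ref{thm:lower}, in which $\Delta-3\leq n<\Delta-1$.
\end{proof}

Thus $g(\Delta)^{1/\Delta}\to2$. The order of magnitude of the polynomially bounded factor $g(\Delta)/2^\Delta$ remains open.

\section{Large moves in fibers of simple graphs}\label{sec:graphs}

In this section we construct a fiber of $B_\Delta$ that consists of two distant points, both JDMs of simple graphs. We must now control every cell that a point of the fiber could use. To do so, we spread the doublings over a chain of short blocks of indices, with one doubling in each interior block.

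Let $\Delta\geq37$, and put $M=\lfloor(\Delta-12)/25\rfloor\geq1$ and $N=4M$. Let $m_q\in\{1,2,3,4\}$ be the residue of $3\cdot2^q$ modulo $5$, so that
\[
(m_0,m_1,m_2,\dots)=(3,1,2,4,3,1,2,4,\dots),\qquad m_{q+2}=5-m_q,\qquad 2m_q-m_{q+1}\in\{0,5\}.
\]
Define sets of \emph{offsets} by
\[
R_0=R_{N+1}=\{0,1,2,3,5\},\qquad R_q=\{0,m_q,m_{q+1},5\}\quad(1\leq q\leq N).
\]
Define $p_0,\dots,p_{N+1}$ by $p_{N+1}=\Delta-5$ and
\[
p_{q+1}-p_q=\begin{cases}7&\text{if }q\in\{4,8,\dots,N\},\\ 6&\text{otherwise.}\end{cases}
\]
Then $p_0=\Delta-11-25M\geq1$. The \emph{blocks} $S_q=p_q+R_q$ are disjoint sets of indices. Their union $S$ contains $\Delta$, and $|S|=16M+10\leq\Delta-2$.

\begin{definition}
For $1\leq q\leq N$, the \emph{inner sum} of $S_q$ is $2p_q+2m_q$. For $q\in\{0,N+1\}$, the inner sums of $S_q$ are $2p_q+2$, $2p_q+3$ and $2p_q+5$. For $0\leq q\leq N$, the $q$th \emph{linking sum} is $p_q+p_{q+1}+5$.

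An \emph{inner cell} has both indices in one block $S_q$, and its sum is an inner sum of $S_q$. A \emph{linking cell} has one index in $S_q$ and one in $S_{q+1}$, and its sum is the $q$th linking sum. Cells of these two kinds are \emph{admissible}.
\end{definition}

All these sums are distinct: the inner sums of $S_q$ lie in $[2p_q+2,2p_q+8]$, and the $q$th linking sum lies in $[2p_q+11,2p_{q+1}-1]$. Table~\ref{tab:cells} lists the admissible cells by their offsets. Its last column shows that there are exactly three linking cells between $S_q$ and $S_{q+1}$, with offsets $0$, $m_q$ and $5$ in $S_q$. This includes the case $q=N$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Block & $R_q$ & Inner cells & $R_q\cap(5-R_{q+1})$\\
\midrule
$q\in\{0,N+1\}$ & $\{0,1,2,3,5\}$ & $02,11;\ \ 03,12;\ \ 05,23$ & $\{0,3,5\}$ for $q=0$\\
\midrule
$q\equiv1\pmod4$ & $\{0,1,2,5\}$ & $11,02$ & $\{0,1,5\}$\\
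$q\equiv2\pmod4$ & $\{0,2,4,5\}$ & $22,04$ & $\{0,2,5\}$\\
$q\equiv3\pmod4$ & $\{0,3,4,5\}$ & $44,35$ & $\{0,4,5\}$\\
$q\equiv0\pmod4$ & $\{0,1,3,5\}$ & $33,15$ & $\{0,3,5\}$\\
\bottomrule
\end{tabular}
\caption{The admissible cells. The last four rows refer to $1\leq q\leq N$.}
\label{tab:cells}
\end{table}

Write $\be^q_{i,j}=\be_{p_q+i,\,p_q+j}$ and $\bl^q_i=\be_{p_q+i,\,p_{q+1}+5-i}$, and set
\begin{align*}
\bb_q&=(5-m_q)\bl^q_0-5\bl^q_{m_q}+m_q\bl^q_5&&(0\leq q\leq N),\\
\bh_q&=\be^q_{m_q,m_q}-\be^q_{m_{q+1},\,2m_q-m_{q+1}}&&(1\leq q\leq N),\\
\bh_0&=-(\be^0_{0,2}-\be^0_{1,1})+2(\be^0_{0,3}-\be^0_{1,2})-3(\be^0_{0,5}-\be^0_{2,3}),\\
\bh_{N+1}&=(\be^{N+1}_{0,2}-\be^{N+1}_{1,1})-2(\be^{N+1}_{0,3}-\be^{N+1}_{1,2})-2(\be^{N+1}_{0,5}-\be^{N+1}_{2,3}).
\end{align*}
These vectors have disjoint supports, consisting of admissible cells. Our move is
\[
\bv=\bh_0+\sum_{q=0}^N(-2)^q\bb_q-5\sum_{q=1}^N(-2)^{q-1}\bh_q+2^N\bh_{N+1}.
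\]
Since $M+1\geq(\Delta-11)/25$, the total $D$ of its positive entries satisfies
\begin{equation}\label{eq:D}
D=6+5(2^{N+1}-1)+5(2^N-1)+5\cdot2^N=20\cdot2^N-4>2^{N+4}>2^{4\Delta/25-2}.
\end{equation}

\begin{example}
For $\Delta=37$ we have $N=4$ and $D=316$. The blocks are
\begin{gather*}
\{1,2,3,4,6\},\quad\{7,8,9,12\},\quad\{13,15,17,18\},\\
\{19,22,23,24\},\quad\{25,26,28,30\},\quad\{32,33,34,35,37\}.
\end{gather*}
The terms of $\bv$ that involve $S_1$ are
\[
\bb_0-5\bh_1-2\bb_1=(2\be_{1,12}-5\be_{4,9}+3\be_{6,7})-5(\be_{8,8}-\be_{7,9})-2(4\be_{7,18}-5\be_{8,17}+\be_{12,13}).
\]
Under $\partial$, their contributions to each of the indices $7,8,9,12$ cancel.
\end{example}

We first show that the admissible cells carry only one move up to scaling. We then show that a fiber containing a point supported on these cells cannot use any other cell.

\begin{lemma}\label{lem:line}
The integer vectors in the kernel of $B_\Delta$ that are supported on admissible cells are exactly the integer multiples of $\bv$.
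\end{lemma}

\begin{proof}
We check first that $\bv$ is in the kernel. Every $\sigma_\kappa$ vanishes on each $\bb_q$ and $\bh_q$. On $S_q$, the vector $\partial\bb_q$ has entries $5-m_q,\,-5,\,m_q$ at the offsets $0,\,m_q,\,5$. On $S_{q+1}$, it has entries $m_q,\,-5,\,5-m_q$ at the offsets $0,\,5-m_q,\,5$. Both restrictions are balanced, so the restriction of $\partial\bv$ to each block is balanced.

Let $1\leq q\leq N$, and recall that $5-m_{q-1}=m_{q+1}$. For any scalars, the coordinates of $\partial(t_{q-1}\bb_{q-1}+\beta_q\bh_q+t_q\bb_q)$ at $p_q+m_q$ and $p_q+m_{q+1}$ are
\begin{equation}\label{eq:block}
2\beta_q-5t_q\qquad\text{and}\qquad-\beta_q-5t_{q-1}.
\end{equation}
Both vanish for the coefficients of $\bv$, so $\partial\bv$ vanishes on $S_q$ by Lemma~\ref{lem:balanced}. In the end blocks, the nonzero entries of $\partial\bh_0$ are $-2,5,-3$ at the offsets $0,3,5$, and those of $\partial\bh_{N+1}$ are $-3,5,-2$ at the offsets $0,2,5$. Since $m_0=m_N=3$ and $N$ is even, $\partial\bv$ vanishes on $S_0$ and $S_{N+1}$ too.

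Conversely, let $\bx$ be an integer kernel vector supported on admissible cells. Fix $0\leq q\leq N$, and let $\bx'$ be the restriction of $\bx$ to the cells with both indices in $S_0\cup\dots\cup S_q$. The admissible cells of a given sum are either all kept or all discarded, so $\partial\bx'$ is balanced. Let $\xi_i$ be the coefficient of $\bl^q_i$ in $\bx$. On $S_0\cup\dots\cup S_q$, the equation $\partial\bx=0$ reads
\[
\xi_0\ff_{p_q}+\xi_{m_q}\ff_{p_q+m_q}+\xi_5\ff_{p_q+5}=-\partial\bx'.
\]
The left side is therefore balanced, so $(\xi_0,\xi_{m_q},\xi_5)$ is proportional to $(5-m_q,-5,m_q)$. In other words, the part of $\bx$ on these three cells is $t_q\bb_q$ for some real $t_q$.

For $1\leq q\leq N$, the part of $\bx$ on the two inner cells of $S_q$ is $\beta_q\bh_q$ for some $\beta_q$. By \eqref{eq:block}, $\beta_q=-5t_{q-1}$ and $t_q=-2t_{q-1}$. Hence the kernel vector $\bx-t_0\bv$ is supported on the inner cells of the two end blocks. For $q\in\{0,N+1\}$, the vectors
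\[
\partial(\be^q_{0,2}-\be^q_{1,1}),\qquad\partial(\be^q_{0,3}-\be^q_{1,2}),\qquad\partial(\be^q_{0,5}-\be^q_{2,3})
\]
are supported in $S_q$, with last nonzero entries at the offsets $2$, $3$ and $5$. So they are linearly independent, and $\bx=t_0\bv$. Finally, $t_0$ is an integer because $\be^0_{1,1}$ has coefficient $1$ in $\bv$.
\end{proof}

\begin{lemma}\label{lem:face}
Let $J$ and $X$ be nonnegative vectors with $B_\Delta X=B_\Delta J$. If $J$ is supported on admissible cells, then so is $X$.
\end{lemma}

\begin{proof}
By nonnegativity, every cell in $\supp(X)$ has both indices in $S$, and its sum is an inner or linking sum. Put $\phi(a)=3^{-q}$ for $a\in S_q$, and give the cell $ab$ the weight $\phi(a)+\phi(b)$. We claim that, among the cells with indices in $S$ and a given inner or linking sum $\kappa$, the admissible cells are exactly those of least weight.

Suppose that $\kappa$ is an inner sum of $S_q$. Its admissible cells have weight $2\cdot3^{-q}$, and a cell with an index in an earlier block is heavier. Any other inadmissible cell of sum $\kappa$ would have one index at least $p_q$ and the other at least $p_{q+1}$. This requires $\kappa-2p_q\geq p_{q+1}-p_q$. By Table~\ref{tab:cells} and the choice of the $p_q$, that happens only if $q\equiv3\pmod4$ and $\kappa=2p_q+8$. In this case $\kappa$ is smaller than both $2p_{q+1}$ and $p_q+p_{q+2}$, so the cell would join $S_q$ to $S_{q+1}$. Its offsets $i\in\{0,3,4,5\}$ and $j\in\{0,1,3,5\}$ would satisfy $i+j=2$, which is impossible.

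Suppose that $\kappa$ is the $q$th linking sum. Its admissible cells have weight $\frac43\cdot3^{-q}$. A cell with an index in a block before $S_q$, or with both indices in $S_q$, is heavier. Any other inadmissible cell of sum $\kappa$ would have both indices at least $p_{q+1}$, or one in $S_q$ and one in a block after $S_{q+1}$. Either way its sum would be at least $p_q+p_{q+1}+6>\kappa$. This proves the claim.

Let $\mu_\kappa$ be the least weight for the sum $\kappa$. Adding up the weights of the cells of $X$, with multiplicity, gives
\[
\sum_{a\in S}\phi(a)(\partial X)_a\geq\sum_\kappa\mu_\kappa\sigma_\kappa(X),
\]
with equality if and only if $X$ is supported on admissible cells. Both sides depend only on $B_\Delta X$, and equality holds for $J$. So it holds for $X$.
\end{proof}

The vectors $\bv^+$ and $\bv^-$ need not satisfy the conditions of Theorem~\ref{thm:SP}. We correct this by adding a common vector that does not enlarge the fiber.

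\begin{theorem}\label{thm:graphs}
For every $\Delta\geq37$, there is a fiber of $B_\Delta$ with exactly two points $J$ and $J'$, where $J-J'=\bv$. Both are JDMs of simple graphs with maximum degree $\Delta$ and fewer than $D+\Delta^3$ edges. In particular, $B_\Delta$ itself has an indispensable move of degree $D>2^{4\Delta/25-2}$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the graph with loops on the vertex set $S$ whose edges are the admissible cells other than the inner cells $11$ and $02$ of $S_0$. We claim that $\Gamma$ is connected. Each end block is connected by its cells $05$, $03$, $23$ and $12$. The cells of the vectors $\bl^q_0$ and $\bl^q_5$ connect all indices $p_q$ and $p_q+5$ to $S_0$. For $1\leq q\leq N$, the second cell of $\bh_q$ joins $p_q+m_{q+1}$ to one of these. Lastly, the cell of $\bl^q_{m_q}$ joins $p_q+m_q$ to $p_{q+1}+m_{q+2}$, which has already been reached.

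The indices $p_1+1$ and $p_2+2=p_1+8$ both carry loops, and one of them is odd. Call it $\rho$, and fix a spanning tree of $\Gamma$ rooted at $\rho$. We define a vector $P$ supported on the tree edges and the loop at $\rho$, with each of these $|S|$ entries taken from the $\Delta$ consecutive integers
\[
\Delta^2+\Delta,\ \dots,\ \Delta^2+2\Delta-1.
\]
Treat the indices $a\neq\rho$ in order of decreasing distance from $\rho$. At $a$, choose the entry on the edge to its parent so that $a$ divides $(\partial(\bv^++P))_a$. This is possible because $a\leq\Delta$, and no later choice affects this coordinate. At the end, choose the entry on the loop so that the same divisibility holds at $\rho$. This is possible because $2$ is invertible modulo $\rho$. The entries of $P$ add up to less than $(\Delta-2)(\Delta^2+2\Delta)<\Delta^3$.

Put $J=\bv^++P$ and $J'=\bv^-+P$, and let $n_a=(\partial J)_a/a=(\partial J')_a/a$. For $a\notin S$ we have $n_a=0$, and both vectors vanish on all cells containing $a$. For $a\in S$, the number $n_a$ is an integer and $n_a\geq\Delta+1$. So for distinct $a,b\in S$,
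\[
J_{ab}\leq an_a\leq n_an_b\qquad\text{and}\qquad J_{aa}\leq\frac{an_a}{2}\leq\binom{n_a}{2},
\]
and likewise for $J'$. By Theorem~\ref{thm:SP}, both are JDMs of simple graphs. These graphs have fewer than $D+\Delta^3$ edges, and their maximum degree is $\Delta$ because $\Delta\in S$.

By Lemmas~\ref{lem:line} and~\ref{lem:face}, every point in the fiber of $J$ has the form $J-t\bv$ with $t\in\ZZ$. Its entries on the cells $11$ and $02$ of $S_0$ are $1-t$ and $t$, so $t\in\{0,1\}$. The fiber is therefore $\{J,J'\}$, and every Markov basis of $B_\Delta$ contains $\bv$ or $-\bv$. The bound on $D$ is \eqref{eq:D}.
\end{proof}

To restate this in terms of graphs, let a \emph{rewiring} be any change of the edge set of a graph that preserves the degree of each vertex and the curvature frequencies.

\begin{corollary}
For every $\Delta\geq37$, there are simple graphs $G$ and $G'$ of maximum degree $\Delta$, with the same vertices, vertex degrees and curvature frequencies, that have the following property. Every sequence of rewirings from $G$ to $G'$ contains a step that replaces more than $2^{4\Delta/25-2}$ edges and keeps fewer than $\Delta^3$.
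\end{corollary}

\begin{proof}
Let $G$ and $G'$ realize $J$ and $J'$. They have the same degree frequencies, so we may identify their vertex sets in a way that preserves degrees. Every graph in a sequence of rewirings from $G$ to $G'$ has JDM $J$ or $J'$, so some step passes from $J$ to $J'$. An edge that is kept in this step is counted in the same cell before and after it. So the number of edges kept is at most
\[
\sum_{a\leq b}\min(J_{ab},J'_{ab})=\sum_{a\leq b}P_{ab}<\Delta^3,
\]
and at least $D$ edges are replaced.
\end{proof}

Since $|E(G)|\geq D$, such a step keeps only $O(\log^3|E(G)|)$ edges. We do not claim that the exponent $4/25$ is optimal. By Theorem~\ref{thm:upper}, it cannot be replaced by any number larger than $1$, and finding the best exponent for fibers of simple graphs is an open problem.

\end{document}
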